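# A Short Proof of the Realizability Theorem for Abstract Dialectical Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of interpretations is realizable if it is exactly the semantics of some knowledge base. Linsbichler, Pührer and Strass showed that a set is realizable by an abstract dialectical framework (ADF) under admissible, complete or two-valued model semantics if and only if it has a characterization function for that semantics. We give one short, self-contained proof that covers all three semantics and both directions. It reads each truth value as a non-empty set of classical values, which turns the conditions on characterization functions into the definitions of the semantics. We also give a short proof of their result that argumentation frameworks, SETAFs, bipolar ADFs and ADFs form a strict expressiveness hierarchy. This proof applies to the three semantics above and to preferred semantics, over every finite vocabulary with at least three statements.

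## 1 Introduction

In the argumentation frameworks (AFs) of Dung (1995), arguments interact only by attacking one another individually. The SETAFs of Nielsen and Parsons (2006) let several arguments attack jointly. Abstract dialectical frameworks (ADFs) allow the acceptance of a statement to be any Boolean function of its parents (Brewka and Woltran, 2010; Brewka et al., 2013).

One way to measure what these generalizations add is to ask which sets of interpretations each formalism can *realize*. Dunne et al. (2015) studied this question for AFs, Strass (2014, 2015) for two-valued ADF semantics, and Pührer (2015, 2020) for three-valued ADF semantics. For complete semantics, Pührer introduced *characterization functions*. Linsbichler, Pührer and Strass (2016a), cited below as LPS, adapted these functions to admissible and two-valued model semantics. Their main theorem (LPS, Theorem 5) says that, for each of the three semantics, a set is realizable by an ADF exactly when it has a characterization function.

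LPS obtain the theorem from three propositions, each with two directions. The complete case is quoted from Pührer (2015). The admissible case is proved by checking four implications, and the model case by a calculation with disjunctive normal forms. We replace all three by one identity: *read as a set of classical values, the consensus of an acceptance condition is the set of values that the condition takes.* Admissibility then becomes an inclusion of sets, and completeness becomes equality of the same sets. The proof uses no normal forms and no earlier results.

The ingredients have a history. Reading "unknown" as the set of both classical values is folklore. The function we attach to an ADF is the one used by LPS, and it is the Boolean network of the ADF in the sense of Heyninck, Knorr and Leite (2024) and Azpeitia et al. (2024). Those papers identify two-valued models with fixed points and admissible interpretations with trap spaces; see also Klarner, Bockmayr and Siebert (2015, Theorem 1). In different language, these are two of the three cases of our Proposition 1. Characterization functions were also designed to mirror the semantics, and we recall an informal remark to this effect in the conference version of LPS (Linsbichler, Pührer and Strass, 2016b). The theorem is elementary, and our contribution is to reduce its proof to a single step.

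Section 2 fixes the definitions, and Section 3 contains the whole proof of the main theorem. Section 4 treats the other theorem of LPS, the expressiveness hierarchy, for vocabularies with at least three statements. Section 5 compares the proofs with earlier ones.

## 2 Preliminaries

**Three-Valued Interpretations.** Fix a finite vocabulary $A$ of statements. We write $\mathcal V$ for the set of *interpretations* $v:A\to\{\mathbf t,\mathbf f,\mathbf u\}$, and $\mathcal V_2$ for the *two-valued* ones, which avoid $\mathbf u$. The *information ordering* $\le_i$ has $\mathbf u$ below the two incomparable values $\mathbf t$ and $\mathbf f$. It applies to interpretations pointwise. The *completions* of $v$ form the non-empty set
$$[v]_2=\{w\in\mathcal V_2\mid v\le_i w\}.$$
The *consensus* $\sqcap_i S$ of a non-empty set $S\subseteq\{\mathbf t,\mathbf f\}$ is its only element if $|S|=1$, and $\mathbf u$ otherwise.

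**Abstract Argumentation Formalisms.** An *ADF* $D=(A,L,C)$ has links $L\subseteq A\times A$ and, for each $a\in A$, an *acceptance condition* $C_a:2^{\mathit{par}(a)}\to\{\mathbf t,\mathbf f\}$, where $\mathit{par}(a)=\{b\mid (b,a)\in L\}$. A condition may be written as a propositional formula $\varphi_a$. Evaluating all conditions at once gives a function $f_D:\mathcal V_2\to\mathcal V_2$, namely
$$f_D(w)(a)=C_a\big(w^{-1}(\mathbf t)\cap \mathit{par}(a)\big)=w(\varphi_a).$$
In this notation, the usual operator of $D$ is defined by
$$\Gamma_D(v)(a)=\sqcap_i\{f_D(w)(a)\mid w\in[v]_2\}.$$
The *admissible* interpretations, the *complete* interpretations and the *two-valued models* of $D$ are
$$\begin{aligned}
\mathit{adm}(D)&=\{v\in\mathcal V\mid v\le_i\Gamma_D(v)\},\\
\mathit{com}(D)&=\{v\in\mathcal V\mid v=\Gamma_D(v)\},\\
\mathit{mod}(D)&=\{v\in\mathcal V_2\mid v=\Gamma_D(v)\}.
\end{aligned}$$
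The set $\mathit{prf}(D)$ of *preferred* interpretations is $\max_{\le_i}\mathit{adm}(D)$, the set of maximal admissible ones.

**Realizability.** An ADF $D$ over $A$ *realizes* $V\subseteq\mathcal V$ under a semantics $\sigma$ if $\sigma(D)=V$. Auxiliary statements are not allowed.

**Definition 1** (Pührer, 2015; LPS, Definitions 1–3). Let $f:\mathcal V_2\to\mathcal V_2$ and $V\subseteq\mathcal V$. For $v\in\mathcal V$ and $a\in A$, consider two conditions.

- **(C1)** If $v(a)\ne\mathbf u$, then $f(w)(a)=v(a)$ for every $w\in[v]_2$.
- **(C2)** If $v(a)=\mathbf u$, then there are $w,w'\in[v]_2$ with $f(w)(a)=\mathbf t$ and $f(w')(a)=\mathbf f$.

The function $f$ is

- an *adm-characterization* of $V$ if $V$ consists of exactly those $v$ that satisfy (C1) for all $a$;
- a *com-characterization* of $V$ if $V$ consists of exactly those $v$ that satisfy (C1) and (C2) for all $a$;
- a *mod-characterization* of $V$ if $V=\{v\in\mathcal V_2\mid f(v)=v\}$.

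## 3 A Uniform Proof for Realizability

There are three truth values and three non-empty sets of classical values. We match them by setting
$$[\mathbf t]=\{\mathbf t\},\qquad[\mathbf f]=\{\mathbf f\},\qquad[\mathbf u]=\{\mathbf t,\mathbf f\}.$$
Under this bijection, $x\le_i y$ means $[x]\supseteq[y]$. The inverse of the bijection is consensus, that is, $[\sqcap_i S]=S$.

**Proposition 1.** *Let $D$ be an ADF, $V\subseteq\mathcal V$ and $\sigma\in\{\mathit{adm},\mathit{com},\mathit{mod}\}$. Then $f_D$ is a $\sigma$-characterization of $V$ if and only if $V=\sigma(D)$.*

*Proof.* For $v\in\mathcal V$ and $a\in A$, let $S=\{f_D(w)(a)\mid w\in[v]_2\}$. This set is non-empty and has consensus $\Gamma_D(v)(a)$, so
$$S=[\Gamma_D(v)(a)].\tag{1}$$
Condition (C1) for $f_D$ says that $[v(a)]\supseteq S$. Since $S\neq\emptyset$, this inclusion can be strict only if $v(a)=\mathbf u$, and in that case (C2) says precisely that it is not strict. By (1), therefore,
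$$\begin{aligned}
\text{(C1)}&\iff [v(a)]\supseteq S\iff v(a)\le_i\Gamma_D(v)(a),\\
\text{(C1) and (C2)}&\iff [v(a)]= S\iff v(a)=\Gamma_D(v)(a).
\end{aligned}$$
If $v$ is two-valued, then $[v]_2=\{v\}$, so $f_D(v)=\Gamma_D(v)$. The three clauses of Definition 1 thus read $V=\mathit{adm}(D)$, $V=\mathit{com}(D)$ and $V=\mathit{mod}(D)$. $\square$

The main theorem follows because every function on $\mathcal V_2$ comes from an ADF.

**Theorem 2** (LPS, Theorem 5). *For $\sigma\in\{\mathit{adm},\mathit{com},\mathit{mod}\}$, a set $V\subseteq\mathcal V$ is realized by some ADF under $\sigma$ if and only if it has a $\sigma$-characterization.*

*Proof.* By Proposition 1, $V$ is realizable if and only if it has a $\sigma$-characterization of the form $f_D$. Every $f:\mathcal V_2\to\mathcal V_2$ has this form: take $L=A\times A$ and $C_a(w^{-1}(\mathbf t))=f(w)(a)$ for all $a\in A$ and $w\in\mathcal V_2$. $\square$

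The argument also yields the constructive statements of LPS (Propositions 2–4). Their canonical ADF $D_f$ is the one just defined, with its conditions written as formulas. By Proposition 1, it realizes $V$ under $\sigma$ whenever $f$ is a $\sigma$-characterization of $V$.

**Example 1.** Let $A=\{a,b\}$, and let $D$ have $\varphi_a=a$ and $\varphi_b=a\leftrightarrow b$. We write an interpretation $v$ as the word $v(a)v(b)$. The function $f_D$ fixes $\mathbf{tt}$ and $\mathbf{tf}$, which are thus the models, and it swaps $\mathbf{ft}$ and $\mathbf{ff}$. For $v=\mathbf{fu}$, the sets $S$ at $a$ and $b$ are $[\mathbf f]$ and $[\mathbf u]$, so $\mathbf{fu}$ is complete. For $v=\mathbf{ut}$, the set at $b$ is $\{\mathbf t,\mathbf f\}\not\subseteq[\mathbf t]$, so $\mathbf{ut}$ is not admissible.

As in LPS, the result for preferred semantics is a consequence of the admissible case.

**Corollary 3.** *A set $V\subseteq\mathcal V$ is realized by some ADF under preferred semantics if and only if $V=\max_{\le_i}V'$ for some $V'\subseteq\mathcal V$ that has an adm-characterization.*

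*Proof.* By Theorem 2, the sets with an *adm*-characterization are exactly the sets $\mathit{adm}(D)$. By definition, $\max_{\le_i}\mathit{adm}(D)=\mathit{prf}(D)$. $\square$

## 4 Expressiveness Results

The second theorem of LPS compares ADFs with three subclasses, which we now recall.

A link $(b,a)$ of $D$ is *supporting* if switching $w(b)$ from $\mathbf f$ to $\mathbf t$ never switches $f_D(w)(a)$ from $\mathbf t$ to $\mathbf f$. It is *attacking* if this never switches $f_D(w)(a)$ from $\mathbf f$ to $\mathbf t$. An ADF is *bipolar* (a BADF) if each of its links has at least one of these properties.

A *SETAF* is given by a set $X$ of attacks $(B,a)$ with $\emptyset\ne B\subseteq A$ and $a\in A$. We identify it with the ADF that has
$$\varphi_a=\bigwedge_{(B,a)\in X}\ \bigvee_{b\in B}\neg b.$$
All its links are attacking, so it is bipolar. An *AF* is a SETAF in which every attacking set $B$ is a singleton.

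This identification preserves the semantics. The formula $\varphi_a$ has only negative literals, so it suffices to test the two completions of $v$ that replace every $\mathbf u$ by $\mathbf t$, or every $\mathbf u$ by $\mathbf f$. The first shows that $\Gamma_D(v)(a)=\mathbf t$ iff every set attacking $a$ has a member that is false in $v$. The second shows that $\Gamma_D(v)(a)=\mathbf f$ iff some set attacking $a$ is entirely true in $v$. These are the notions of acceptability and unacceptability from which LPS define the semantics of SETAFs.

For classes $\mathcal F_1,\mathcal F_2$ of ADFs over $A$, write $\mathcal F_1^\sigma<_e\mathcal F_2^\sigma$ if
$$\{\sigma(D)\mid D\in\mathcal F_1\}\subsetneq\{\sigma(D)\mid D\in\mathcal F_2\}.$$
A standard observation reduces the comparison under all four semantics to two-valued models.

**Proposition 4.** *For every ADF $D$ and $\sigma\in\{\mathit{adm},\mathit{com},\mathit{prf},\mathit{mod}\}$, we have $\sigma(D)\cap\mathcal V_2=\mathit{mod}(D)$.*

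*Proof.* A two-valued $v$ is $\le_i$-maximal in $\mathcal V$. Hence $v\le_i\Gamma_D(v)$ is equivalent to $v=\Gamma_D(v)$, and $v$ is preferred as soon as it is admissible. $\square$

The three witnesses below are known. The first is the one used by LPS; Strass (2014, Example 2) attributes its model set to Dunne et al. The second appears, for one statement, in Dvořák, Keshavarzi Zafarghandi and Woltran (2020). The third is the parity set of Strass (2014, Example 1), with any further statements left unconstrained.

**Theorem 5.** *Let $A$ be finite with $|A|\ge3$, and let $\sigma\in\{\mathit{adm},\mathit{com},\mathit{prf},\mathit{mod}\}$. Then*
$$\mathrm{AF}^\sigma<_e\mathrm{SETAF}^\sigma<_e\mathrm{BADF}^\sigma<_e\mathrm{ADF}^\sigma.$$

*Proof.* Each class is contained in the next. By Proposition 4, $\sigma(D)=\sigma(E)$ implies $\mathit{mod}(D)=\mathit{mod}(E)$. It therefore suffices to find, in each larger class, an ADF whose set of models is not that of any ADF in the smaller class. Recall that the models of $D$ are the fixed points of $f_D$. Fix a three-element set $T=\{a,b,c\}\subseteq A$.

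(1) Take the SETAF with attacks $(\{a,b\},c)$, $(\{a,c\},b)$ and $(\{b,c\},a)$. Making one element of $T$ false and all other statements true gives a model. Any two statements, distinct or not, are both true in one of these three models. An AF with these models thus has no attacks. Its only model then makes every statement true, a contradiction.

(2) The BADF with no links and all conditions constantly $\mathbf f$ has the all-false interpretation as a model. No SETAF has this model, because it makes every SETAF acceptance formula true.

(3) Call $w\in\mathcal V_2$ *even* or *odd* according to the number of elements of $T$ that it makes true. The ADF with $\varphi_a=\neg(b\leftrightarrow c)$ and $\varphi_x=x$ for all $x\ne a$ has exactly the even interpretations as models. Suppose that a BADF $E$ has the same models. Say that $x\in A$ *excludes* $w$ if $f_E(w)(x)\ne w(x)$. Then $w$ is odd if and only if some statement excludes it.

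We claim that *all interpretations excluded by a given $x$ agree on $T\cup\{x\}$.*

Let $x$ exclude $w$, and let $y\in T\setminus\{x\}$. Switching $y$ in $w$ gives a model with the same value at $x$. So as $y$ goes from $w(y)$ to $\neg w(y)$, the acceptance condition of $x$ goes from $\neg w(x)$ to $w(x)$. Hence $(y,x)$ is a link. It is not supporting if $w(y)=w(x)$, and it is not attacking if $w(y)\ne w(x)$. As $E$ is bipolar, the same one of these two cases occurs for every $w$ excluded by $x$. Any two such interpretations are therefore equal throughout $T\cup\{x\}$ or opposite throughout $T\cup\{x\}$. They cannot be opposite, since both are odd and $|T|=3$. This proves the claim.

There are four odd assignments to $T$. By the claim, at most three of them occur in interpretations excluded by $a$, $b$ or $c$. Choose one that does not. Extend it to $A$ by giving each $x\notin T$ a value that no interpretation excluded by $x$ has at $x$; the claim guarantees such a value. The result is odd, yet no statement excludes it, a contradiction. $\square$

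Some assumption on $A$ is needed, since AFs and SETAFs coincide when $|A|=1$. Part (2) holds for every non-empty $A$. Under the three-valued semantics, LPS separate BADFs from ADFs with only two statements, and their witness can be checked in the same way.

**Example 2.** Let $D$ be as in Example 1, and let $\sigma\in\{\mathit{adm},\mathit{com},\mathit{prf}\}$. The interpretation $\mathbf{fu}$ is complete. It is also preferred, because $\mathbf{ft}$ and $\mathbf{ff}$ are not models. Suppose that $\sigma(E)=\sigma(D)$. Then $\mathbf{fu}$ is admissible in $E$, and $\mathit{mod}(E)=\{\mathbf{tt},\mathbf{tf}\}$ by Proposition 4. These two models show that $(b,b)$ is a link of $E$ that is not attacking. Since $\mathbf{fu}$ is admissible, $a$ excludes neither $\mathbf{ft}$ nor $\mathbf{ff}$, so $b$ excludes both. Thus $(b,b)$ is not supporting either, and $E$ is not bipolar.

## 5 Discussion

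The realizability theorem rests on two facts: identity (1), and the fact that every function $\mathcal V_2\to\mathcal V_2$ is the table of some ADF. Complete semantics, which LPS import from earlier work, costs only the change from an inclusion to an equality. Since the proof never builds a formula, it also does not use the finiteness of $A$. Section 3 remains valid for infinite vocabularies, provided acceptance conditions may be arbitrary functions.

For the hierarchy, one witness per separation serves all four semantics. The main saving is in separating BADFs from ADFs. There LPS list three-valued witnesses found with their implementation, without proving that they have no bipolar realization, and cite Strass (2015, Theorem 14) for two-valued models. Strass (2014) verified the three-statement parity example with a solver. As we recall, the journal version proves it by hand, so we claim no priority for that case. Our comparisons of length refer to the proofs in LPS; we have not compared line by line with Pührer (2015, 2020), Strass (2015) or the conference version of LPS.

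Proposition 1 also shows what the main theorem leaves to be done. A characterization function is the table of a realizing ADF, so finding one is the same task as finding the other. Deciding whether one exists still calls for structural criteria such as Pührer's, or for a search procedure such as that of LPS.
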